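\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\onev}{\mathbf 1}

\title{\bf Worst-Case Speed of Distributed Agreement\\ on Undirected Temporal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how slowly the linear consensus protocol can converge on an undirected temporal network with $n$ nodes. Suppose that, in every time window, each edge of a given connected graph $F$ receives a total weight of at least $\tau$, while arbitrary further links are allowed. We first show that, up to factors depending only on $\tau$, the worst-case number of windows needed to halve the disagreement is an explicit quantity $\Theta(F)$ related to pathwidth. This refines the classical order $n^2$ to the exact order for every graph: it is $n$ for expanders, $n^{1+1/d}$ for grids of fixed dimension $d$, and $n^2$ for paths and stars. We then show that adding links to any undirected temporal network reduces the decrease of the squared disagreement by a factor of at most $4(n-1)$, and that the order $n$ is optimal. For independent and identically distributed weighted snapshots, the optimal factor for the spectral gap in the standard mean-square bound is $1.298\ldots$, for every switching period.
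\end{abstract}

\section{Introduction}

Averaging with one's current neighbors is a basic mechanism in multi-agent coordination and distributed computation~\cite{OFM}. It leads to agreement even when no snapshot of the network is connected, provided that the links seen in each time window form a connected graph~\cite{JLM,Moreau}. Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis~\cite{NOOT} made this statement quantitative. For doubly stochastic updates on $n$ nodes, whose diagonal and nonzero entries are bounded below, $O(n^2)$ windows halve the disagreement. This order is attained on a path~\cite{OT}.

The quadratic bound uses only connectivity, so it is the same whether the links of a window form a path or a complete graph. Bounds that do depend on the graph follow from the theories of persistent excitation~\cite{CMP} and of products of projections~\cite{OZ}. However, they need an upper bound on the time-integrated Laplacian, and they deteriorate as links are added or repeated. To our knowledge, the worst-case speed guaranteed by a general graph has not been determined.

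A related question arises in the work of Ogura, Tagawa, and Masuda~\cite{OTM} on activity driven networks. They bound the convergence rate by deleting links until each snapshot is a star, guided by the expectation that a network with more links agrees faster. They justify this comparison for sufficiently fast switching. It is natural to ask how much of it remains true in general. Additional links are known to be harmful in some other models, such as those with normalized Laplacians~\cite{ERS} or delays~\cite{EHM}.

We answer both questions for undirected networks. First, for every connected graph $F$, we find the worst-case convergence rate over all temporal networks that give each edge of $F$ a total weight of at least $\tau$ per window and are otherwise unrestricted (Theorem~\ref{thm:main}). The upper and lower bounds differ by a factor depending only on $\tau$. The same graph parameter governs discrete-time doubly stochastic updates with diagonals bounded below (Theorem~\ref{thm:disc}). Second, we show that adding links can slow down agreement by a factor of order $n$, and by no more (Theorem~\ref{thm:nested}). Finally, for independent snapshots, we show that the comparison in~\cite{OTM} holds for every switching period up to a factor $1.298\ldots$, which is optimal among weighted random networks (Theorem~\ref{thm:iid}).

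Our main tool is an inequality that bounds the distance traveled by the $k$th largest state in terms of the dissipation at the level where that state currently lies. The use of sorted states and their partial sums is classical, and appears in consensus theory in~\cite{NOOT,HT}; see~\cite{Chazelle} for other bounds on the total motion. Our slow networks exploit the principle of counter-current exchange, by which many averaging steps can nearly permute the states~\cite{Komisarski,COK}. Their nodes meet through adjacent swaps, as in~\cite{BST}.

Section~\ref{sec:setting} formulates the problem and describes this mechanism. Sections~\ref{sec:joint}, \ref{sec:nested}, and~\ref{sec:random} treat jointly connected, nested, and random networks, respectively. Section~\ref{sec:examples} evaluates the rate for several families of graphs.

\subsection{Mathematical Preliminaries}

The nodes are $1,\dotsc,n$, where $n\ge2$. A weighted network is given by weights $a_{ij}=a_{ji}\ge0$, and its Laplacian $L$ is defined by $(Lx)_i=\sum_{j\ne i}a_{ij}(x_i-x_j)$. We write $\onev$ for the all-one vector, $\Pi$ for the orthogonal projection onto $\onev^\perp$, and $\norm{\cdot}$ for the Euclidean norm and its operator norm. The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_n$, and $\preceq$ is the positive semidefinite order. The Lebesgue measure of $U\subset\mathbb R$ is $\abs U$, and $s^+=\max(s,0)$. A continuous path is \emph{piecewise analytic} if its domain is a finite union of compact intervals, on each of which it is the restriction of an analytic function on $\mathbb R$.

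\section{Problem Setting}\label{sec:setting}

We define temporal networks and the protocol, and then explain how a well-connected network can be slow.

\subsection{Temporal Networks}

\begin{definition}
A \emph{temporal network} $G$ on a window $[0,T]$ is a family of piecewise constant weights $a_{ij}(t)=a_{ji}(t)\ge0$ with finitely many switches. For a graph $F$ on the same nodes and $\tau>0$, we say that $G$ \emph{$\tau$-covers} $F$ if $\int_0^Ta_{ij}(t)\,dt\ge\tau$ for every edge $\{i,j\}$ of $F$. We write $H\subseteq G$ if every weight of $H$ is at most the corresponding weight of $G$ at all times.
\end{definition}

We impose no upper bound on the weights, on $T$, or on the number of switches. Links outside $F$ are allowed.

\subsection{Consensus Protocol}

Let $L(t)$ be the Laplacian of $G$ at time $t$. We study the protocol
\begin{equation}\label{eq:protocol}
dx/dt=-L(t)x(t),
\end{equation}
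and define the transition matrix $\Phi_G$ by $x(T)=\Phi_Gx(0)$. The sum of the states is conserved. Hence the squared disagreement $\norm{\Pi x}^2$ decreases over the window by the \emph{dissipation}
\begin{equation}\label{eq:diss}
D_G(x(0))=\norm{x(0)}^2-\norm{x(T)}^2=2\int_0^T\sum_{i<j}a_{ij}(x_i-x_j)^2\,dt.
\end{equation}

\subsection{Rearrangement by Averaging}\label{sec:moves}

Place node $k$ in seat $k$ of a row of $n$ seats. In a \emph{move at $k$}, the occupants of seats $k$ and $k+1$ replace their states by their average and then exchange seats. For $i<j$, the \emph{tour} $(i,j)$ consists of the moves at
\[
i,\ i+1,\ \dotsc,\ j-1,\ j-1,\ \dotsc,\ i+1,\ i.
\]
During this tour, node $i$ meets each of $i+1,\dotsc,j$, and at its end all nodes are back in their seats. The next proposition shows that such meetings dissipate little, even between nodes whose initial states are far apart.

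\begin{proposition}\label{prop:moves}
Consider a sequence of moves, of which $c_k$ are at $k$. Let $Q$ be the product of the corresponding pairwise averaging matrices. Then every nonzero $x\perp\onev$ satisfies
\[
\lambda_{n-1}(Q^\top Q)\ge1-\frac{2}{\norm x^2}\sum_{k=1}^{n-1}c_k(x_k-x_{k+1})^2.
\]
\end{proposition}

\begin{proof}
Two nodes have equal states when they exchange seats. Therefore, if the $r$th move is at $k$, the states listed by seat are multiplied by the orthogonal projection $P_r$ that averages coordinates $k$ and $k+1$. We now use Gao's inequality for projections~\cite{Gao}, whose short proof we include (cf.~\cite{OV}). Let $z_0=x$, $z_r=P_rz_{r-1}$, and $d_r=z_{r-1}-z_r$, and let $z$ be the last of the $z_r$. Then $D=\norm x^2-\norm{Qx}^2=\norm x^2-\norm z^2=\sum_r\norm{d_r}^2$, and
\[
D\le2x^\top(x-z)=2\sum_r\bigl((I-P_r)x\bigr)^\top d_r\le2\Bigl(D\sum_r\norm{(I-P_r)x}^2\Bigr)^{1/2}.
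\]
Thus $D\le4\sum_r\norm{(I-P_r)x}^2=2\sum_kc_k(x_k-x_{k+1})^2$. The Rayleigh--Ritz theorem gives the claim.
\end{proof}

To turn a sequence of moves into a temporal network, list the pairs of nodes that meet, first in their order and then in the reverse order. Replace each pair by a snapshot of duration $\Delta t$ that consists of this single edge with weight one. We call this network the \emph{realization} of the sequence. Its transition matrix is symmetric and positive semidefinite, and it converges to $Q^\top Q$ as $\Delta t\to\infty$. If the switching period is prescribed, long snapshots can be obtained by repetition.

\section{Jointly Connected Networks}\label{sec:joint}

In this section, we determine the worst-case rate among the networks that cover a given graph.

\begin{definition}
Let $F$ be a connected graph. Given an ordering of its nodes, let $\partial_k$ be the number of nodes among the first $k$ that have a neighbor among the last $n-k$. Define
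\[
\Theta(F)=\max_{\text{orderings}}\ \max_{1\le p\le n/2}\ p\sum_{k=p}^{n-p}\frac1{\partial_k},
\]
where $p$ ranges over integers.
\end{definition}

The maximized expression is the size of two reservoirs of $p$ nodes multiplied by the resistance of a path between them with conductances $\partial_k$. Expressions of this form are familiar from discrete Hardy inequalities~\cite{Miclo}. Taking $p$ nearest to $(n+1)/4$ shows that
\begin{equation}\label{eq:quad}
n^2/8\le\max_{1\le p\le n/2}p(n+1-2p)\le(n+1)^2/8.
\end{equation}
Since $1\le\partial_k\le k$ and $\sum_{k=p}^{n-p}1/k\ge2(n+1-2p)/n$, it follows that
\begin{equation}\label{eq:range}
\max(1,n/4)\le\Theta(F)\le(n+1)^2/8.
\end{equation}

We next introduce some notation for a piecewise analytic path $x\colon[0,T]\to\mathbb R^n$ whose coordinates have a constant sum. Let $D=\norm{x(0)}^2-\norm{x(T)}^2$. Let the interval $X_i$ be the range of $x_i$, and let $X$ be the smallest interval containing all the $X_i$. Let $y_1(t)\ge\dots\ge y_n(t)$ be the sorted coordinates. The window splits into finitely many intervals, on each of which a fixed permutation sorts $x$ and every $x_i$ is monotone. Define
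\[
S_k(t)=\sum_{j\le k}y_j(t),\qquad f_k(t)=S_k(0)-S_k(t),\qquad v_k(t)=\int_0^t\abs{\dot y_k},
\]
so that $f_0=f_n=0$ and $\dot y_k=\dot f_{k-1}-\dot f_k$. For a level $s\in\mathbb R$, define
\begin{equation}\label{eq:phi}
\phi_t(s)=\sum_i(x_i(t)-s)^+=\max_{0\le k\le n}\bigl(S_k(t)-ks\bigr),\qquad \ell(s)=\phi_0(s)-\phi_T(s).
\end{equation}
The function $\ell$ is continuous and vanishes outside $X$. Integrating from $\min X$ and using the constancy of the sum, we obtain
\begin{equation}\label{eq:intl}
\int\ell(s)\,ds=D/2.
\end{equation}
Thus $\ell$ describes how the dissipation is distributed over the levels. If $y_{k+1}(t)\le s\le y_k(t)$, then the maximum in~\eqref{eq:phi} is attained at $k$, while $\phi_0(s)\ge S_k(0)-ks$. Hence, for $1\le k<n$,
\begin{equation}\label{eq:legendre}
f_k(t)\le\phi_0(s)-\phi_t(s)\qquad\text{for all }s\in[y_{k+1}(t),y_k(t)].
\end{equation}

\begin{definition}
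Such a path is \emph{$\Lambda$-regular} if $\ell\ge0$ and $v_k(t)\le\Lambda\,\ell(y_k(t))$ for all $k$ and $t$.
\end{definition}

\begin{proposition}\label{prop:regular}
Every solution of~\eqref{eq:protocol} is $2$-regular. Moreover, for $1\le k<n$, let $A_k(t)$ be the total weight between the $k$ nodes with the largest states and the other nodes. Then, apart from finitely many times,
\begin{equation}\label{eq:flux}
\dot f_k\ge A_k(y_k-y_{k+1})\ge0,
\end{equation}
and at all times
\begin{equation}\label{eq:key}
f_k(t)\le\ell(s)\qquad\text{for all }s\in[y_{k+1}(t),y_k(t)].
\end{equation}
\end{proposition}

\begin{proof}
Label the nodes by their current ranks. By the symmetry of the weights, $\dot f_k=\sum_{i\le k<j}a_{ij}(y_i-y_j)$, which gives~\eqref{eq:flux}. Every $S_k$ is therefore nonincreasing in time, and by~\eqref{eq:phi} so is $\phi_t(s)$. Thus $\ell\ge0$, and~\eqref{eq:legendre} implies~\eqref{eq:key}. Finally, $v_k(t)\le f_{k-1}(t)+f_k(t)\le2\ell(y_k(t))$.
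\end{proof}

Regularity concerns the sorted states, but it also restricts the motion of the individual nodes.

\begin{proposition}\label{prop:ranges}
Let $x$ be $\Lambda$-regular.
\begin{enumerate}
\item Let $J$ be an interval that meets at most $q$ of the ranges $X_i$, let $h\ge0$, and let $U\subset J$ be a Borel set on which $\ell\le h$. Then $\sum_i\abs{U\cap X_i}\le\Lambda hq$.
\item We have $\sum_i\abs{X_i}^2\le\Lambda nD$.
\end{enumerate}
\end{proposition}

\begin{proof}
For every bounded Borel function $\psi\ge0$, a change of variables gives
\begin{equation}\label{eq:cov}
\sum_i\int_{X_i}\psi\le\sum_i\int_0^T\psi(x_i)\abs{\dot x_i}\,dt=\sum_k\int_0^T\psi(y_k)\,\dot v_k\,dt.
\end{equation}
For the first claim, let $\psi$ be the indicator of $U$. If $n_+$ ranges lie above $J$ and $n_-$ lie below it, then $y_k$ can visit $J$ only if $n_+<k\le n-n_-$. This leaves at most $q$ ranks. Each of them contributes at most $\Lambda h$, because $y_k(t)\in U$ implies $v_k(t)\le\Lambda h$.

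For the second claim, define
\begin{equation}\label{eq:psi}
\mu(h)=\abs{\{s\in X:\ell(s)\ge h\}},\qquad\psi(s)=\mu(\ell(s)).
\end{equation}
The function $\mu$ is nonincreasing, and $\int_0^\infty\mu=D/2$ by~\eqref{eq:intl}. For an interval $J\subset X$, the pairs $(s,s')$ with $\ell(s')\ge\ell(s)$ fill at least half of $J\times J$. Therefore
\begin{equation}\label{eq:square}
\abs J^2\le2\int_J\psi.
\end{equation}
By regularity, $\psi(y_k)\le\mu(v_k/\Lambda)$. The right-hand side of~\eqref{eq:cov} is thus at most $n\Lambda D/2$, and~\eqref{eq:square} applied to each $X_i$ completes the proof.
\end{proof}

We can now bring in the graph. The proof uses dyadic levels, in the manner of Maz'ya~\cite{Mazya}.

\begin{proposition}\label{prop:poincare}
Let $x$ be $\Lambda$-regular, let $F$ be connected, and let $\sigma$ be the sum of $\operatorname{dist}(X_i,X_j)^2$ over the edges $\{i,j\}$ of $F$. Then
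\[
\norm{\Pi x(0)}^2\le500\,\Theta(F)\,(3\Lambda D+\sigma).
\]
\end{proposition}

\begin{proof}
Write $\Theta=\Theta(F)$ and fix $\sigma'>\sigma$. Extend each $X_i$ upward just enough to reach the range of every neighbor whose range lies above $X_i$. The squared lengths of these extensions sum to at most $\sigma$. After a further small enlargement, we obtain closed intervals $\tilde X_i\supset X_i$ with the following properties: their $2n$ endpoints are distinct, the intervals of adjacent nodes intersect, and the sets $B_i=\tilde X_i\setminus X_i$ satisfy $\sum_i\abs{B_i}^2\le\sigma'$. Let $N(s)$ be the number of intervals $\tilde X_i$ containing $s$.

As $s$ increases, the number of intervals above $s$ minus the number below $s$ goes from $n$ to $-n$ in unit steps. Choose a point $m$ at which the two numbers agree. For $w>0$, let $J=[m+w,m+2w]$, let $p$ be the number of intervals lying strictly above $J$, and put
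\[
\alpha=\int_J\ell,\qquad\beta=\sum_i\abs{B_i\cap J}^2.
\]
We claim that
\begin{equation}\label{eq:claim}
pw^2\le32\,\Theta\,(6\Lambda\alpha+\beta),
\end{equation}
and that the same holds for $J=[m-2w,m-w]$, with $p$ counting the intervals strictly below $J$.

Let us first deduce the proposition. Put $d_i=\operatorname{dist}(m,\tilde X_i)$, and sum~\eqref{eq:claim} over $w=2^j$, $j\in\mathbb Z$, and over both sides of $m$. Node $i$ contributes $\sum_{j:\,2^{j+1}<d_i}4^j\ge d_i^2/12$ to the left-hand side. The intervals $J$ have disjoint interiors, so~\eqref{eq:intl} yields
\[
\sum_id_i^2\le384\,\Theta\,(3\Lambda D+\sigma').
\]
We have $\abs{x_i(0)-m}\le d_i+\abs{X_i}+\abs{B_i}$. Proposition~\ref{prop:ranges} and~\eqref{eq:range} give $\sum_i\abs{X_i}^2\le4\Theta\Lambda D$ and $\sum_i\abs{B_i}^2\le\Theta\sigma'$. By the triangle inequality,
\[
\norm{\Pi x(0)}^2\le\norm{x(0)-m\onev}^2\le\bigl(\sqrt{384}+\sqrt{4/3}+1\bigr)^2\,\Theta\,(3\Lambda D+\sigma').
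\]
The constant is less than $500$, and we let $\sigma'\downarrow\sigma$.

It remains to prove~\eqref{eq:claim}. We treat the side above $m$, since the argument for the other side is its mirror image. Assume $p\ge1$. At least $p$ intervals lie below $m$, so $p\le n/2$. Since $F$ is connected, the union of the $\tilde X_i$ is an interval, and hence $N\ge1$ on $J$.

\emph{Step 1: counting endpoints.} Order the nodes by decreasing upper endpoints of the $\tilde X_i$. If the $k$th upper endpoint $e$ lies in $J$, then $p<k\le n-p$. If one of the first $k$ nodes has a later neighbor, its interval meets an interval lying below $e$, and therefore contains $e$. Thus $\partial_k\le N(e)$. The same reasoning applies to the lower endpoints, with the nodes ordered by increasing lower endpoints. Adding the two estimates gives
\begin{equation}\label{eq:endpoints}
\sum_{\text{endpoints }e\in J}\frac1{N(e)}\le\frac{2\Theta}p.
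\end{equation}

\emph{Step 2: cutting $J$ into blocks.} Set $s_0=m+w$. As long as $s_{r-1}<m+2w$, let $q_r\ge1$ be the value of $N$ immediately above $s_{r-1}$. Let $s_r$ be the $\lceil q_r/2\rceil$th endpoint strictly above $s_{r-1}$, or $m+2w$ if that is smaller. This produces blocks $J_r=(s_{r-1},s_r)$, $1\le r\le M$. The block $J_r$ contains fewer than $q_r/2$ endpoints. Consequently, at least $q_r/2$ of the $\tilde X_i$ contain it, and at most $3q_r/2$ meet it.

For $r<M$, the set $(s_{r-1},s_r]$ contains $\lceil q_r/2\rceil$ endpoints, each with $N(e)\le q_r+\lceil q_r/2\rceil\le3\lceil q_r/2\rceil$. They contribute at least $1/3$ to~\eqref{eq:endpoints}. Since $p\le n/2\le2\Theta$, we obtain
\begin{equation}\label{eq:M}
M\le1+6\Theta/p\le8\Theta/p.
\end{equation}

\emph{Step 3: measuring the blocks.} Let $h=2\alpha/w$ and $U=\{s\in J:\ell(s)\le h\}$. Markov's inequality gives $\abs U\ge w/2$; if $\alpha=0$, then $U=J$. By Proposition~\ref{prop:ranges}, we have $\sum_i\abs{U\cap J_r\cap X_i}\le3\Lambda hq_r/2$. Among the at least $q_r/2$ nodes with $\tilde X_i\supset J_r$, some node $i_r$ therefore satisfies $\abs{U\cap J_r\cap X_{i_r}}\le3\Lambda h$. It follows that
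\[
\abs{U\cap J_r}\le3\Lambda h+\abs{B_{i_r}\cap J_r}.
\]
The blocks are disjoint, so $\sum_r\abs{B_{i_r}\cap J_r}^2\le\beta$. Summing over $r$ and using the Cauchy--Schwarz inequality, we find $w/2\le3\Lambda hM+\sqrt{M\beta}$. Multiplication by $w$ gives
\[
w^2/2\le6\Lambda\alpha M+w\sqrt{M\beta}\le6\Lambda\alpha M+w^2/4+M\beta.
\]
Hence $w^2\le4M(6\Lambda\alpha+\beta)$, and~\eqref{eq:M} proves~\eqref{eq:claim}.
\end{proof}

We are ready to state the main result.

\begin{theorem}\label{thm:main}
Let $F$ be a connected graph and let $\tau>0$.
\begin{enumerate}
\item If $G$ $\tau$-covers $F$, then every solution of~\eqref{eq:protocol} satisfies
\[
\norm{\Pi x(T)}^2\le\Bigl(1-\frac1{(3000+250/\tau)\,\Theta(F)}\Bigr)\norm{\Pi x(0)}^2.
\]
\item There is a temporal network $G$ that $\tau$-covers $F$ such that $\Phi_G$ is symmetric and positive semidefinite, and
\[
\lambda_{n-1}(\Phi_G)\ge1-\frac9{\Theta(F)}.
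\]
Each snapshot of $G$ is a single edge of weight one, not necessarily in $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\abs{x_i(t)-x_j(t)}\ge\operatorname{dist}(X_i,X_j)$ at all times, equation~\eqref{eq:diss} gives $\sigma\le D/(2\tau)$. The first claim now follows from Propositions~\ref{prop:regular} and~\ref{prop:poincare}.

For the second claim, take an ordering and a number $p$ that attain $\Theta(F)$, and label the nodes in this order. For each node $i$ that has a later neighbor, perform the tour from $i$ to its last neighbor. All adjacent pairs of $F$ then meet, and the number of moves at $k$ is $c_k=2\partial_k$. Define $x\perp\onev$ by
\[
x_k-x_{k+1}=\begin{cases}1/\partial_k,&\text{if }p\le k\le n-p,\\0,&\text{otherwise,}\end{cases}
\]
and put $R=\sum_{k=p}^{n-p}1/\partial_k$. Then $\sum_kc_k(x_k-x_{k+1})^2=2R$. The first $p$ coordinates exceed the last $p$ by $R$, so $\norm x^2\ge pR^2/2$. Proposition~\ref{prop:moves} yields
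\begin{equation}\label{eq:slow}
\lambda_{n-1}(Q^\top Q)\ge1-\frac8{pR}=1-\frac8{\Theta(F)}.
\end{equation}
We take for $G$ the realization of these moves with a sufficiently large $\Delta t\ge\tau$.
\end{proof}

The first part can be iterated over successive windows. The network in the second part can be repeated periodically, and an eigenvector then decays by the factor $\lambda_{n-1}(\Phi_G)$ in every window. For fixed $\tau$, the worst-case number of windows needed to halve the disagreement is therefore of order $\Theta(F)$.

The same conclusion holds in the discrete-time setting of~\cite{NOOT}, where symmetry is not required.

\begin{theorem}\label{thm:disc}
Let $F$ be connected, and let $0<\eta\le1/2$ and $\tau>0$. Consider $z_{t+1}=W_tz_t$ for $t=0,\dotsc,T-1$, where each $W_t$ is doubly stochastic with diagonal entries at least $\eta$. Assume that $\sum_t([W_t]_{ij}+[W_t]_{ji})\ge\tau$ for every edge $\{i,j\}$ of $F$. Then
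\[
\norm{\Pi z_T}^2\le\Bigl(1-\frac1{(6000/\eta^2+500/\tau)\,\Theta(F)}\Bigr)\norm{\Pi z_0}^2.
\]
Moreover, for some $T$, there is such a sequence whose product is symmetric and has $\lambda_{n-1}\ge1-8/\Theta(F)$.
\end{theorem}

\begin{proof}
We show in the appendix that the linear interpolation of $z_0,\dotsc,z_T$ is $(4/\eta^2)$-regular. A doubly stochastic matrix $W$ satisfies $\norm z^2-\norm{Wz}^2=\sum_{i,j}W_{ij}(z_j-(Wz)_i)^2$. Summing this identity over the steps gives $\sigma\le D/\tau$, and Proposition~\ref{prop:poincare} proves the upper bound. For the last claim, use the pairwise averagings that form $Q^\top Q$ in~\eqref{eq:slow}, each repeated $\lceil\tau\rceil$ times.
\end{proof}

For fixed $\eta$ and $\tau$, this theorem and~\eqref{eq:range} recover the order $n^2$ of~\cite{NOOT}. The dependence on $1/\eta$ is linear in~\cite{NOOT}, whereas ours is quadratic.

\section{Nested Networks}\label{sec:nested}

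In this section, we compare a temporal network with its subnetworks. Theorem~\ref{thm:main} does not settle this comparison, because a subnetwork may owe its speed to the timing of its links.

\begin{theorem}\label{thm:nested}
\begin{enumerate}
\item If $H\subseteq G$, then $D_H(x)\le4(n-1)\,D_G(x)$ for all $x\in\mathbb R^n$.
\item If $n$ is a power of two and $\epsilon>0$, there are temporal networks $H\subseteq G$ with weights in $\{0,1\}$ such that $\norm{\Pi\Phi_H}\le\epsilon$, whereas $\Phi_G$ is symmetric and $\lambda_{n-1}(\Phi_G)\ge1-24/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x(t)$ be the solution of~\eqref{eq:protocol} on $G$ with $x(0)=x$. We use the notation of Section~\ref{sec:joint} for this path, so that $D=D_G(x)$. Let $b_{ij}(t)\le a_{ij}(t)$ be the weights of $H$. Let $Y_t$ be the Markov chain on the nodes that jumps from $i$ to $j$ at rate $b_{ij}(t)$, with $Y_0$ uniformly distributed. Then every $Y_t$ is uniform, and $P(Y_0=j\mid Y_T=i)=[\Phi_H]_{ij}$.

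Put $\xi_t=x_{Y_t}(t)$. We have $E[\xi_0\mid Y_T]=(\Phi_Hx)_{Y_T}$. Since $\xi_T$ is also a function of $Y_T$, the least squares property of conditional expectations gives
\[
D_H(x)=nE\bigl[(\xi_0-E[\xi_0\mid Y_T])^2\bigr]\le nE\bigl[(\xi_0-\xi_T)^2\bigr].
\]
Let $\mu$ and $\psi$ be as in~\eqref{eq:psi}, and let $\Psi$ be an indefinite integral of $\psi$. By~\eqref{eq:square}, the quantity $(\xi_0-\xi_T)^2$ is at most twice the total variation of $t\mapsto\Psi(\xi_t)$. We split this variation into its continuous part and its jumps. Because $Y_t$ is uniform, we obtain
\begin{equation}\label{eq:two}
D_H(x)\le2\int_0^T\sum_i\psi(x_i)\abs{\dot x_i}\,dt+4\int_0^T\sum_{i<j}b_{ij}\abs{\Psi(x_i)-\Psi(x_j)}\,dt.
\end{equation}
By~\eqref{eq:key}, we have $\psi\le\mu(f_k(t))$ on $[y_{k+1}(t),y_k(t)]$. The first integrand therefore satisfies
\[
\sum_k\psi(y_k)\abs{\dot y_k}\le\sum_k\psi(y_k)(\dot f_{k-1}+\dot f_k)\le2\sum_{k=1}^{n-1}\mu(f_k)\dot f_k.
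\]
Using $b_{ij}\le a_{ij}$ and~\eqref{eq:flux}, we bound the second integrand by
\[
\sum_{k=1}^{n-1}A_k\int_{y_{k+1}}^{y_k}\psi\le\sum_{k=1}^{n-1}\mu(f_k)\dot f_k.
\]
For each $k$, we have $\int_0^T\mu(f_k)\dot f_k\,dt\le\int_0^\infty\mu=D/2$. Hence~\eqref{eq:two} gives $D_H(x)\le8(n-1)D/2$, which is the first claim.

For the second claim, let $n=2^d$. For $r=0,\dotsc,d-1$ in turn, perform the $n/2$ tours $(i,i+2^r)$ for which the binary digit of $i-1$ with place value $2^r$ is zero. The total number of moves is $\sum_rn2^r=n(n-1)$. The vector $x_k=k-(n+1)/2$ has $\norm x^2=n(n^2-1)/12$, so Proposition~\ref{prop:moves} gives $\lambda_{n-1}(Q^\top Q)\ge1-24/(n+1)$.

Let $G$ be the realization of these moves. Obtain $H$ by keeping, in the first half of $G$, only the meetings of $i$ and $i+2^r$ within each tour $(i,i+2^r)$, and emptying all other snapshots. As $\Delta t\to\infty$, the network $H$ averages along each of the $d$ directions of the hypercube in turn. Thus $\Phi_H\to\onev\onev^\top/n$, and any sufficiently large $\Delta t$ has the required properties.
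\end{proof}

In particular, suppose that $H$ halves the squared disagreement of every state in every window. Then any $G\supseteq H$ does so within $6n$ windows, because $(1-1/(8n))^{6n}<1/2$. The second part shows that order $n$ windows can be necessary, even if $H$ almost reaches agreement in one.

\section{Random Networks}\label{sec:random}

We now let the snapshots be independent copies of a random weighted network $G$ with Laplacian $L_G$, each lasting for time $\Delta t$. The standard mean-square bound~\cite{HM} states that the expected squared disagreement after $K$ snapshots is at most $\gamma_G^K$ times its initial value, where
\[
\gamma_G=\lambda_{n-1}\bigl(E[e^{-2\Delta tL_G}]\bigr).
\]
This quantity involves only one snapshot, and the loss caused by additional links is bounded by
\[
\kappa=\max_{\lambda>0}\frac{(1+\lambda)(1-e^{-\lambda})}\lambda=1.298\ldots.
\]
The upper bound below uses the monotonicity of resolvents, as in the graph comparisons of Lyons~\cite[Proposition~4.4]{Lyons}.

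\begin{theorem}\label{thm:iid}
Let $\Delta t>0$. If random weighted networks satisfy $H\subseteq G$ almost surely, then $1-\gamma_H\le\kappa(1-\gamma_G)$. No smaller constant is valid for all $n$ and all such pairs.
\end{theorem}

\begin{proof}
After rescaling the weights, we may assume $2\Delta t=1$. Let $g(\lambda)=1-(1+\lambda)^{-1}$. We have $g(\lambda)\le1-e^{-\lambda}\le\kappa g(\lambda)$ for $\lambda\ge0$. Since $L_H\preceq L_G$ and inversion reverses the order of positive definite matrices,
\[
I-e^{-L_H}\preceq\kappa g(L_H)\preceq\kappa g(L_G)\preceq\kappa(I-e^{-L_G}).
\]
Taking expectations and the smallest eigenvalues on $\onev^\perp$ proves the inequality.

To prove optimality, fix $\lambda>0$ and integers $1\le a<b$. Divide the nodes into groups $V_j$, $j\in\mathbb Z/R\mathbb Z$, each of size $N$, where $R>b+1$. Choose $j$, then $c\in\{b,b+1\}$, and then a node $u\in V_{j+c}$, all uniformly. Let $H$ be the star joining $u$ to all of $V_j$ with weights $\lambda/N$. Let $G$ be $H$ together with a clique on $V_{j+a}\cup\{u\}$ with weights $M$.

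The law of $H$ is invariant under rotations of the groups and permutations within them. Hence $I-E[e^{-L_H}]$ preserves the vectors that are constant on groups, and also their orthogonal complement. The star has eigenvalue $\lambda/N$ on the zero-sum vectors supported on $V_j$, so the eigenvalues on the complement are at least $(1-e^{-\lambda/N})/R$. The only other nonzero eigenvalue of the star is $\lambda(N+1)/N$. It follows that the vector $x$ with value $e^{\mathrm i\theta k}$ on $V_k$, for $\theta\in(2\pi/R)\mathbb Z$, is an eigenvector with eigenvalue
\begin{equation}\label{eq:fourier}
\frac{1-e^{-\lambda(N+1)/N}}{(N+1)R}\,E\bigl[\abs{e^{\mathrm i\theta c}-1}^2\bigr].
\end{equation}
As a function on the circle, the expectation is even, vanishes only at $\theta=0$, and increases for small $\theta>0$. For large $R$, therefore, $1-\gamma_H$ equals~\eqref{eq:fourier} with $\theta=2\pi/R$, which is of order $R^{-3}$.

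We use the same vector $x$ to bound $1-\gamma_G$. Write $x=x'+x''$, where $x'$ is obtained by averaging $x$ over the clique. Comparing $e^{-L_G}\preceq(I+L_G)^{-1}$ with the resolvent of the clique gives $\norm{e^{-L_G/2}x''}^2\le\norm{x''}^2/(1+M(N+1))$. Thus, as $M\to\infty$,
\begin{align*}
x^*(I-e^{-L_G})x&\le\norm{x''}^2+(x')^*L_Hx'+o(1)\\
&\le\abs{e^{\mathrm i\theta c}-e^{\mathrm i\theta a}}^2+\lambda\Bigl|1-\frac{Ne^{\mathrm i\theta a}+e^{\mathrm i\theta c}}{N+1}\Bigr|^2+o(1).
\end{align*}
Take expectations and divide by $\norm x^2=NR$. Letting $M$, then $R$, and then $N$ tend to infinity, we see that any valid constant is at least
\[
\frac{(1-e^{-\lambda})E[c^2]}{E[(c-a)^2]+\lambda a^2}.
\]
As $a,b\to\infty$ with $b/a\to1+\lambda$, this tends to $(1+\lambda)(1-e^{-\lambda})/\lambda$. Maximizing over $\lambda$ completes the proof.
\end{proof}

Let $G$ be a snapshot of the activity driven network, and let $H$ be obtained by retaining the links of at most one activated node, as in~\cite[Section~IV]{OTM}. Then $\gamma_H$ is the easily computed quantity $\gamma_{\mathrm{FS}}$ of that paper. Theorem~\ref{thm:iid} gives $\gamma_G\le1-(1-\gamma_{\mathrm{FS}})/\kappa$ for all activity rates and all $\Delta t>0$, without any assumption of sparsity or fast switching.

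\section{Examples}\label{sec:examples}

We illustrate Theorem~\ref{thm:main} by evaluating $\Theta(F)$. The minimum of $\max_k\partial_k$ over all orderings is the pathwidth $\operatorname{pw}(F)$~\cite{Kinnersley}. Hence~\eqref{eq:quad} gives
\begin{equation}\label{eq:pw}
\Theta(F)\ge\frac{n^2}{8\operatorname{pw}(F)}.
\end{equation}
In the other direction, suppose that every ordering satisfies $\partial_k\ge c\min(k,n-k)^{1-1/d}$ for some $c>0$ and $1\le d\le\infty$. Since $p\le\min(k,n-k)$ in the sum defining $\Theta(F)$, we obtain
\begin{equation}\label{eq:iso}
\Theta(F)\le n^{1+1/d}/c.
\end{equation}

For complete graphs and bounded-degree expanders, \eqref{eq:range} and~\eqref{eq:iso} with $d=\infty$ show that $\Theta(F)$ has order $n$. Thus order $n$ windows can be necessary even if all pairs of nodes meet in every window, and a sparse expander already guarantees this speed.

For the grid with equal sides in a fixed dimension $d$, the edge-isoperimetric inequality~\cite{BL} and the bounded degrees give~\eqref{eq:iso}. The lexicographic ordering has $\partial_k\le n^{1-1/d}$. Hence $\Theta(F)$ has order $n^{1+1/d}$.

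Paths and stars have pathwidth one, so $\Theta(F)$ has order $n^2$. Trees have pathwidth $O(\log n)$ and planar graphs have pathwidth $O(\sqrt n)$~\cite{Bodlaender}. By~\eqref{eq:pw}, no tree guarantees fewer than order $n^2/\log n$ windows, and no planar graph guarantees fewer than order $n^{3/2}$.

Finally, let $F$ consist of two cliques of size $n/2$ joined by one edge. Every ordering has $\partial_k=k$ for $k<n/2$ and $\partial_k\ge\max(1,k-n/2)$ otherwise. Listing one clique after the other gives $\partial_k\le k-n/2+1$ for $k\ge n/2$. Hence $\Theta(F)$ has order $n\log n$.

These examples show that two familiar parameters do not determine the worst-case rate. Stars and bounded-degree expanders both have algebraic connectivity of order one, but their rates differ by a factor of order $n$. The path and the last example both have vertex expansion of order $1/n$, but their rates differ by a factor of order $n/\log n$.

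\section{Conclusion}

For every connected graph, we have determined the order of the worst-case convergence rate of undirected temporal networks that cover it in each window with a fixed minimum weight. We have also shown that additional links slow down agreement by a factor of order $n$ in the worst case. For independent snapshots, they reduce the gap in the mean-square bound by at most the factor $1.298\ldots$. Our slow networks may use links outside the given graph and many switches per window. If either freedom is removed, the upper bounds remain valid, but we have not determined the exact order.

\section*{Appendix}

We prove that, under the assumptions of Theorem~\ref{thm:disc}, the linear interpolation $x(t)$ of $z_0,\dotsc,z_T$ is $(4/\eta^2)$-regular.

Let $g\colon\mathbb R^n\to\mathbb R$ be convex and invariant under permutations of the coordinates. By Birkhoff's theorem, a doubly stochastic matrix cannot increase $g$. For one step from $z$ to $Wz$, put
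\[
\delta(\theta)=g(z)-g\bigl(z+\theta(W-I)z\bigr),\qquad\theta^*=1/(1-\eta).
\]
The matrix $I+\theta(W-I)$ is doubly stochastic for $0\le\theta\le\theta^*$. Thus $\delta$ is concave and nonnegative on $[0,\theta^*]$, and $\delta(0)=0$. For $0\le\theta'\le\theta\le1$, concavity gives
\[
\delta(\theta)\ge\frac{\theta^*-\theta}{\theta^*-\theta'}\,\delta(\theta')\ge\eta\,\delta(\theta').
\]
In particular, $\delta(\theta)\le\delta(1)/\eta$, and the total variation of $\delta$ on $[0,\theta]$ is at most $2\max_{[0,\theta]}\delta\le2\delta(\theta)/\eta$. Summing over the steps, we find that $u(t)=g(x(0))-g(x(t))$ satisfies
\[
0\le u(t)\le u(T)/\eta,\qquad\int_0^t\abs{\dot u}\le2u(t)/\eta.
\]
We apply the first estimate to $g(x)=\sum_i(x_i-s)^+$. It shows that $\ell\ge0$ and, together with~\eqref{eq:legendre}, that $f_k(t)\le\ell(s)/\eta$ for $s\in[y_{k+1}(t),y_k(t)]$. We apply the second estimate to the sum of the $k$ largest coordinates, for which $u=f_k$. Combining the two results, we obtain
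\[
v_k(t)\le\int_0^t\bigl(\abs{\dot f_{k-1}}+\abs{\dot f_k}\bigr)\le\frac2\eta\bigl(f_{k-1}(t)+f_k(t)\bigr)\le\frac4{\eta^2}\,\ell(y_k(t)),
\]
as required.

\end{document}
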